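# Theoretical Analysis of Fitness Comparison Between Overlapping Rules in XCS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The accuracy-based learning classifier system XCS selects parents within an action set. Competing rules therefore overlap and are trained partly on the same samples. This paper asks how often one of two such rules has the higher fitness, and answers without replacing rewards by their expectations. For inaccurate rules whose Jaccard distance is small compared with the learning rate, we prove that the last unshared sample decides. The limiting winning probability then depends on net coverage (correct minus incorrect coverage) instead of accuracy, so a less accurate rule can win almost every comparison. This holds under fitness sharing, whatever the rest of the population does. For fitness based on absolute accuracy, we also derive the limit laws for nearly random rules, for nearly perfect rules, and at the transition where ranking by accuracy returns. In that model, under the parameters prescribed by the learning optimality theory, three nested ternary rules beat one another in a cycle.

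**INDEX TERMS** Accuracy-based fitness, learning classifier system, overlapping rules, tournament selection.

## I. INTRODUCTION

Learning classifier systems evolve a population of condition-action rules. In XCS [1], [2], each rule learns a reward prediction, the error of that prediction, and a fitness derived from the error. A genetic algorithm (GA) relies on this fitness to prefer accurate rules. Three lines of work bear on whether it does so (see [3] for a survey).

- **Fitness ordering.** Nakata and Browne [4] derived parameter settings that separate accurate from inaccurate rules. In the work closest to ours, Sugawara and Nakata [5] showed that a better rule has the higher fitness after finitely many updates. Their analysis replaces rewards by expectations and relative accuracy by absolute accuracy.
- **Selection.** Tournament selection uses only the order of fitness values. It was advocated in [6] for its robustness, and its selection pressure was modeled in [7].
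- **Generalization.** General rules occur in more action sets and so reproduce more often [8]. Kovacs [9] studied when strength-based fitness favors overgeneral rules.

The comparison in [5] treats each rule separately. However, the GA compares only rules that match a common input, and their fitness values are dependent. To our knowledge, the resulting question has not been studied: *with what probability is one rule fitter than another rule that overlaps it?*

We determine this probability in four asymptotic regimes. The main result, Theorem 1, needs neither simplification of [5]. It shows that similar rules are ranked by correct minus incorrect coverage, a criterion that rule learning has long distinguished from the fraction of correct predictions [10]. Theorems 2–4 use absolute accuracy, as [5] does, but keep the random rewards. Corollary 1 shows that in this model no numerical measure of rule quality can predict which rule is usually fitter.

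Section II recalls XCS and the existing theory. Section III gives the analysis, Section IV discusses its consequences, and Section V concludes.

## II. XCS AND LEARNING OPTIMALITY THEORY

### A. XCS FRAMEWORK

#### 1) RULE FORMAT

A rule has a condition $C$, identified with the set of inputs it matches, and an action. It stores a prediction $p$, an error $\epsilon$, a fitness $F$, and a numerosity $num$. We scale rewards so that $r=1$ for a correct classification and $r=0$ for a mistake.

#### 2) MECHANISM

Let $\beta$ be the learning rate and $\lambda=1-\beta$. Each rule in the action set $\mathcal A$ is updated by

$$
\begin{aligned}
p_t&=\lambda p_{t-1}+\beta r_t,\\
\epsilon_t&=\lambda\epsilon_{t-1}+\beta|r_t-p_{t-1}|,\\
f_t&=\lambda f_{t-1}+\beta w_t\kappa(\epsilon_t),
\end{aligned}\tag{1}
$$

where $\kappa(\epsilon)=1$ for $\epsilon<\epsilon_0$ and $\kappa(\epsilon)=\alpha(\epsilon/\epsilon_0)^{-\nu}$ otherwise. Equation (1) covers two schemes.

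- *Relative accuracy* (standard fitness sharing): $f=F/num$ is the fitness per copy, and $1/w_t=\sum_{cl\in\mathcal A}cl.\kappa\cdot cl.num$.
- *Absolute accuracy*: $f=F$ and $w_t=1$.

If $N$ bounds the population size, every updated rule satisfies

$$
1/N\le w_t\le 1/\kappa(\epsilon_t)\le 1/\kappa(1).\tag{2}
$$

We put $g=-\kappa'$ on $[\epsilon_0,1]$, using the right derivative at $\epsilon_0$, and $g=0$ below $\epsilon_0$.

### B. LEARNING OPTIMALITY THEORY

A rule with classification accuracy $\phi$ has limiting mean error $\epsilon_\infty(\phi)=2\phi(1-\phi)$. Suppose the best inaccurate rule is declared to have accuracy $1-1/T$, for an integer $T$. With $n=T-1$ and $e_T=\epsilon_\infty(1-1/T)$, the theory of [4] chooses $\beta$ and $\epsilon_0$ to solve

$$
\epsilon_0=(\lambda+n\beta)\lambda^{n-1}=e_T(1-\epsilon_0)+n\beta\lambda^{n-1}/T.\tag{3}
$$

This is (19)–(22) of [5] in our scale. Under this setting, [5, Theorem 3] states that the better of two inaccurate rules eventually has the higher fitness forever, in the expected-reward model.

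## III. ANALYSIS

### A. PREPARATION

#### 1) ASSUMPTIONS

Consider two rules $i=1,2$ with the same action, conditions $C_i$, and accuracies $\phi_i$. We assume the following.

1. The samples on which this action is executed are independent and identically distributed, with input distribution $\mu$.
2. Both rules stay in the population with constant numerosities. Their initial values of $p,\epsilon,f$ are arbitrary numbers in $[0,1]$.
3. $0<\beta\le1/2$, $0<\alpha<1$, $\nu>0$, and $0<\epsilon_0<1$.

Time counts the samples in $C_1\cup C_2$. A step is *shared* if both rules match and *private* otherwise. Put $\sigma_t=0$ on a shared step, $\sigma_t=1$ if only rule 1 matches, and $\sigma_t=-1$ if only rule 2 matches. Let $I_t=|\sigma_t|$ and $y_t=2r_t-1$. The probability of a private step is the Jaccard distance

$$
\delta=\mu(C_1\triangle C_2)/\mu(C_1\cup C_2)\in(0,1).
$$

From now on, $\phi$ is the accuracy on $C_1\cap C_2$, $m=2\phi-1$, and $\epsilon_\infty=\epsilon_\infty(\phi)$. As in [5], we take $\phi\ge1/2$, since replacing $(r,p)$ by $(1-r,1-p)$ leaves $\epsilon$ and $f$ unchanged. The symbol $\Delta$ denotes the value for rule 1 minus that for rule 2.

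Limits are taken along arbitrary sequences of instances satisfying the stated conditions. The parameters $\alpha,\nu,N$ are fixed, and so is $\epsilon_0$ except in Section III-B4. "With high probability" (w.h.p.) means with probability tending to one. The symbols $O_P$ and $o_P$ denote orders in probability, and $K$ denotes a constant that may change from line to line.

#### 2) BASIC INSIGHT

During shared training, a difference in prediction keeps feeding the difference in error.

**Lemma 1:** Suppose two states $(p,\epsilon)$ receive the same rewards at steps $\tau+1,\dots,\tau+k$. With $W_k=\sum_{j=1}^k y_{\tau+j}$,

$$
\Delta p_{\tau+k}=\lambda^k\Delta p_\tau,\qquad
\Delta\epsilon_{\tau+k}=\lambda^k\Big(\Delta\epsilon_\tau-\frac\beta\lambda W_k\Delta p_\tau\Big).\tag{4}
$$

If these are shared steps of the two rules, then also

$$
\lambda^{-k}\Delta f_{\tau+k}=\Delta f_\tau+\beta\sum_{j=1}^k\lambda^{-j}w_{\tau+j}\Delta\kappa_{\tau+j}.\tag{5}
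$$

**Proof:** For $p\in[0,1]$ we have $|r_t-p|=r_t-y_tp$. On a shared step, both rules use the same $w_t$. Subtract the updates (1) and use induction. ∎

To control earlier steps, we introduce a *reference rule*. Let $(r_t^\circ)_{t\in\mathbb Z}$ be independent Bernoulli($\phi$) variables, independent of $(\sigma_t)$ and of the private rewards. We may take $r_t=r_t^\circ$ on shared steps. Let $(p_t^\circ,\epsilon_t^\circ)$ be the stationary solution of (1) trained on every $r_t^\circ$. Define

$$
\omega=1-\beta/2,\qquad G_0=1,\qquad G_t=\omega G_{t-1}+\beta I_t,
$$

and, for any process $X$, put $(HX)_t=\beta\sum_{s=1}^t\lambda^{t-s}X_s$.

**Lemma 2:**

(a) For $i=1,2$, $|p_t^{(i)}-p_t^\circ|\le G_t$ and $|\epsilon_t^{(i)}-\epsilon_t^\circ|\le2G_t$. Moreover, $G_t\le2$, $\mathbb EG_t\le\omega^t+2\delta$, and $\operatorname{Var}G_t\le2\beta\delta$.

(b) The means of $p_t^\circ$ and $\epsilon_t^\circ$ are $\phi$ and $\epsilon_\infty$. Each deviates from its mean by at least $u$ with probability at most $2e^{-u^2/(3\beta)}$. For the average of $n$ consecutive values of $\epsilon^\circ$, this probability is at most $2e^{-nu^2/8}$.

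**Proof:** Every update has the form $v_t=\lambda v_{t-1}+\beta\cdot(\text{target})$ with a target in $[0,1]$. For a rule that does not match, the target is its current value. On a private step, two targets therefore differ by at most one. On a shared step, the prediction targets agree, and the error targets differ by at most the difference of the predictions. The first claims of (a) follow by induction from $2\lambda+\beta=2\omega$. The others follow by summing geometric series.

The means in (b) follow from stationarity and the independence of $r_t^\circ$ and $p_{t-1}^\circ$. By the same induction, changing the reward $k$ steps back changes either variable by at most $2\beta\omega^k$. The squares of these bounds sum to at most $6\beta$. For a sum of $n$ consecutive errors, the corresponding bounds are each at most $4$ and total at most $4n$.

McDiarmid's inequality [11] bounds the deviation probability by $2\exp(-2u^2/\sum c_j^2)$ when changing the $j$th independent variable changes the function by at most $c_j$. Applying it with the remote past truncated, and passing to the limit, proves (b). ∎

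#### 3) GOAL

We seek the *winning probability* $P_t=\mathbb P(f_t^{(1)}>f_t^{(2)})$ at late times. Define the *net coverage* $S_i$ and its normalized difference $\rho$ by

$$
S_i=\mu(C_i)(2\phi_i-1),\qquad
\rho=\frac{S_1-S_2}{\mu(C_1\triangle C_2)}=\mathbb E[\sigma_ty_t\mid I_t=1].\tag{6}
$$

Let $\tau$ be the last private step up to time $t$, with $\tau=0$ if there is none, and let $L=t-\tau$. For $\tau\ge1$, put $\xi=\sigma_\tau y_\tau$. Thus $\xi=1$ exactly when that step was a success of rule 1 or a mistake of rule 2.

Given $\tau\ge1$, the sign $\xi$ has mean $\rho$, and the indicators before $\tau$ keep their original law. The reference rewards are independent of $(\tau,\xi)$ and of those indicators. We define $W_k$ for all $k\ge1$ using the reference rewards after $\tau$.

### B. DERIVATION

We first isolate the effect of the last private sample.

**Lemma 3:** Suppose that $\delta/\beta\to0$, $t\ge\delta^{-2}$, and $\phi$ stays in a compact subset of $(0,1)$. Then $\beta L\to\infty$ in probability, and $G_\tau\le2\beta$ w.h.p. For every $\zeta>0$ there is an $a>0$ such that

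$$
\liminf\mathbb P(\xi\Delta p_\tau\ge a\beta)\ge1-\zeta.\tag{7}
$$

**Proof:** We have $\mathbb P(L\ge k)=(1-\delta)^k$ for $0\le k\le t$. Hence $\beta L\to\infty$ in probability, and $\tau\ge t/2$ w.h.p. For such $\tau$,

$$
\mathbb E[G_{\tau-1}\mid\tau]\le\omega^{\tau-1}+2\delta=O(\delta).
$$

Thus $G_{\tau-1}=o_P(\beta)$, which gives the bound on $G_\tau$. If $j$ is the rule that does not match at $\tau$, then $\Delta p_\tau=\lambda\Delta p_{\tau-1}+\beta\sigma_\tau(r_\tau-p_{\tau-1}^{(j)})$. By Lemma 2(a),

$$
\xi\Delta p_\tau=\beta|r_\tau-p_{\tau-1}^\circ|+o_P(\beta).
$$

It remains to keep $p^\circ$ away from $0$ and $1$, uniformly in $\beta$, with probability $1-\zeta$. For $\beta$ below some $\beta_0(\zeta)$, Lemma 2(b) does this. For $\beta\ge\beta_0$, choose $k$ so that both reward values occur among $k$ consecutive rewards with probability at least $1-\zeta$. When they occur among the last $k$, we have $\min(p^\circ,1-p^\circ)\ge\beta_02^{-k}$. ∎

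#### 1) SUPERIORITY AMONG SIMILAR RULES

After removal of the common factor $\lambda^k$, the error difference in (4) grows linearly and the fitness difference in (5) grows at least quadratically. This eventually outweighs any advantage a rule gained from fitness sharing on its private inputs.

**Theorem 1:** Use relative or absolute accuracy, or any weights satisfying (2), with arbitrary dependence on the samples. Suppose that $\phi\to\phi_*\in(1/2,1)$ with $\epsilon_\infty(\phi_*)>\epsilon_0$, that $\delta/\beta\to0$, and that $t\ge\delta^{-2}$. Then $\operatorname{sgn}\Delta f_t=\xi$ w.h.p. Consequently,

$$
P_t=\frac12+\frac{S_1-S_2}{2\mu(C_1\triangle C_2)}+o(1).\tag{8}
$$

**Proof:** *Size of the fitness difference.* Fix $\epsilon_1\in(\epsilon_0,\epsilon_\infty(\phi_*))$ and put $B_s=\mathbf 1[\epsilon_s^\circ<\epsilon_1]$. Lemma 2(b) gives $\mathbb EB_s=O(\beta)$. If $B_s=0$, then $\epsilon_s^\circ$ is separated from the jump of $\kappa$, so

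$$
|\kappa(\epsilon)-\kappa(\epsilon_s^\circ)|\le K|\epsilon-\epsilon_s^\circ|\quad\text{for all }\epsilon\in[0,1].
$$

By (2) and Lemma 2(a), every shared step therefore satisfies $w_s|\Delta\kappa_s|\le K_1G_{s-1}+B_s$ for a constant $K_1\ge1$. On private steps the fitness targets differ by at most one. Induction gives

$$
|\Delta f_s|\le2K_1G_s+(HB)_s.\tag{9}
$$

*Sign of the error difference.* Fix $\zeta>0$, take $a$ from Lemma 3, and put $m_*=2\phi_*-1$. By Hoeffding's inequality and a union bound, there is a constant $u\ge32/(am_*)$ such that, with probability at least $1-\zeta$, we have $W_k\ge m_*k/2$ for all $k\ge u$. Let $k_0=\lceil u/\beta\rceil$.

We work on the event where this bound holds, $\xi\Delta p_\tau\ge a\beta$, $G_\tau\le2\beta$, and $L>2k_0$. Its probability is at least $1-2\zeta-o(1)$. On this event $|\Delta\epsilon_\tau|\le8\beta$, so (4) yields

$$
-\xi\lambda^{-k}\Delta\epsilon_{\tau+k}\ge\tfrac12am_*\beta^2k-8\beta\ge\tfrac14am_*\beta^2k
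\qquad(k_0\le k\le L).\tag{10}
$$

Since $\kappa$ is nonincreasing, $\xi\Delta\kappa_{\tau+k}\ge0$ throughout this range.

*The early steps.* We have $\lambda^{-k_0}\le e^{2u+1}$ and $G_{\tau+k_0}\le2\beta$. Since $B$ is independent of $\tau$, (9) gives

$$
\lambda^{-k_0}|\Delta f_{\tau+k_0}|=O_P(\beta).\tag{11}
$$

*The late steps.* By Lemma 2(b), the average of $\epsilon_{\tau+k}^\circ$ over $L/2<k\le L$ tends in probability to $\epsilon_\infty(\phi_*)>\epsilon_1$. Errors are at most one. Hence, for a constant $b>0$, w.h.p. at least $bL$ of these steps have $\epsilon_{\tau+k}^\circ\ge\epsilon_1$. At these steps both rules have error at least $\epsilon_1-4\omega^{L/2}$, which exceeds $\epsilon_0$ w.h.p. There we have

$$
\xi\Delta\kappa_{\tau+k}\ge g(1)|\Delta\epsilon_{\tau+k}|.
$$

Combining this with (2), (5), (10), and (11) gives

$$
\xi\lambda^{-L}\Delta f_t\ge\beta\Big(\frac{ab\,m_*g(1)}{8N}(\beta L)^2-O_P(1)\Big).
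$$

The right side is positive w.h.p., because $\beta L\to\infty$. Since $\zeta$ was arbitrary, $\operatorname{sgn}\Delta f_t=\xi$ w.h.p. Equation (6) now gives (8). ∎

#### 2) SUPERIORITY AMONG LOW-QUALITY RULES

When $\phi$ approaches $1/2$, the walk $W_k$ loses its drift, and the sign of the area under it matters. To prove this, we need to know that the error rarely lies close to the jump of $\kappa$. We adapt a familiar argument for the decay of fractal measures near hyperplanes (cf. [12]).

**Lemma 4:** Fix $\beta$ and $\phi_*\in[1/2,1)$. There are $K,\chi>0$ such that $\mathbb P(|\epsilon_t^\circ-\epsilon_0|\le u)\le Ku^\chi$ for all $u>0$ and $\phi\in[1/2,\phi_*]$.

**Proof:** The states $(1,0)$, $(0,0)$, and $(\lambda,\beta)$ are not collinear. Hence there is a $d>0$ such that every line is at distance at least $2d$ from one of them. For a sufficiently large $j$, the reward words $1^j$, $0^j$, and $1^{j-1}0$ take every state to within $d$ of these three states, respectively.

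Given the last $k$ rewards, (4) shows that the event in question confines the state at time $t-k$ to within $u\lambda^{-k}$ of a line. If $u\lambda^{-k}<d$, the event therefore forbids one of the three words as the preceding $j$ rewards. Each word has probability at least $(1-\phi_*)^j$. Applying this for $k=0,j,2j,\dots$ bounds the probability by $(1-(1-\phi_*)^j)^n$, where $n\ge\log(d/u)/(j\log(1/\lambda))$. ∎

**Theorem 2:** Use absolute accuracy. Fix $\beta$ and $\phi_*\in[1/2,1)$ with $\epsilon_\infty(\phi_*)>\epsilon_0$. As $\delta\to0$ with $t\ge\delta^{-2}$, uniformly for $\phi\in[1/2,\phi_*]$,

$$
P_t=\frac12+\frac\rho2\,\frac{m}{\sqrt{m^2+8\delta/3}}+o(1).\tag{12}
$$

**Proof:** Put $g_k=g(\epsilon_{\tau+k}^\circ)$ and $\bar g=\mathbb Eg_k$. Since errors are at most one, $\bar g\ge g(1)(\epsilon_\infty(\phi_*)-\epsilon_0)>0$.

Call $k$ exceptional if $|\epsilon_{\tau+k}^\circ-\epsilon_0|\le4\omega^k$. By Lemma 4 and a union bound, the last exceptional index is $O_P(1)$. At every other $k\le L$, Lemma 2(a) puts both errors within $4\omega^k$ of $\epsilon_{\tau+k}^\circ$ and on the same side of $\epsilon_0$. Thus

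$$
\Delta\kappa_{\tau+k}=-(g_k+O(\omega^k))\Delta\epsilon_{\tau+k}.
$$

By (4), $\lambda^{-k}|\Delta\epsilon_{\tau+k}|\le1+k$, so the remainders are summable in (5). We obtain

$$
\lambda^{-L}\Delta f_t=\frac{\beta^2}{\lambda}\Delta p_\tau\sum_{k=1}^Lg_kW_k+O_P(L).\tag{13}
$$

Next we replace $g_k$ by $\bar g$. Computing $\epsilon^\circ$ from a fixed state and only the last $j$ rewards changes it by at most $2\omega^j$. By Lemma 4, the resulting change in $g_k$ tends to zero in mean square as $j\to\infty$. The truncated variables are independent at lags of at least $j$. Hence an average of $n$ consecutive values of $g_k-\bar g$ has root mean square at most $\psi(n)$, for a function $\psi(n)\to0$ that does not depend on $\phi$.

Condition on $L$ and split the sum into blocks of length $n$. Within a block, $W_k$ changes by at most $n$, and $\|W_k\|_2\le\sqrt L+mL$. With $D=L^{3/2}+mL^2$, the Cauchy–Schwarz inequality gives

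$$
\mathbb E\Big[\Big|\sum_{k=1}^L(g_k-\bar g)W_k\Big|\;\Big|\;L\Big]\le KnL+\psi(n)D.
$$

Since $L\to\infty$ and $n$ is arbitrary, (13) becomes

$$
\lambda^{-L}\Delta f_t=\frac{\beta^2\bar g}{\lambda}\Delta p_\tau V+o_P(D),\qquad V=\sum_{k=1}^LW_k.
$$

Given $L$, the variable $V$ is a weighted sum of independent signs, with mean $mL(L+1)/2$ and variance $(1-m^2)\sum_{j\le L}j^2$. By the Berry–Esseen theorem it is asymptotically normal, uniformly in $\phi$. In particular, $|V|/D$ is bounded away from zero in probability. Together with (7), this gives $\operatorname{sgn}\Delta f_t=\xi\operatorname{sgn}V\ne0$ w.h.p.

Given $\tau\ge1$, the sign $\xi$ is independent of $V$ and has mean $\rho$. The distribution function of $\delta L$ converges uniformly to that of a unit exponential variable. For $m>0$ and an independent standard normal $\mathcal N$, it follows that

$$
\begin{aligned}
\mathbb E\operatorname{sgn}V
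&=\mathbb P\Big(\mathcal N^2<\frac{3m^2L}{4(1-m^2)}\Big)+o(1)\\
&=\mathbb E\exp\Big(-\frac{4\delta(1-m^2)\mathcal N^2}{3m^2}\Big)+o(1)\\
&=\frac{m}{\sqrt{m^2+8\delta(1-m^2)/3}}+o(1).
\end{aligned}
$$

Dropping the factor $1-m^2$ changes this by $O(\delta)$. For $m=0$, the expectation is zero by symmetry. ∎

#### 3) RECOVERY OF THE ACCURACY ORDER

When $\delta$ is comparable to $\beta$, many private samples contribute. Let $z$ have the law of $\sigma_t(r_t-\phi)$ on a private step. Each rule's accuracy is a weighted average over its shared and private inputs, so

$$
\phi_1-\phi_2=\delta\,\mathbb Ez+O(\delta^2).\tag{14}
$$

Let $(U_j)$ be a Poisson process of rate $c$ on $(0,\infty)$, marked with independent copies $z_j$ of $z$. Define

$$
Y_c=\sum_jz_jh(U_j),\qquad h(u)=(u+u^2/2)e^{-u}.
$$

The sum converges absolutely almost surely, since $\int_0^\infty h=2$.

**Theorem 3:** Use absolute accuracy. Fix $\phi\in(1/2,1)$ with $\epsilon_\infty>\epsilon_0$, and fix the law of $(\sigma_t,r_t)$ on private steps. Let $\beta,\delta\to0$ with $t\ge\beta^{-2}$.

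(a) If $\delta/\beta\to c\in(0,\infty)$, then $\Delta f_t/\beta$ converges in law to $m\,g(\epsilon_\infty)Y_c$, and $P_t\to\mathbb P(Y_c>0)$.

(b) If $\delta/\beta\to\infty$ and $\mathbb Ez\ne0$, the more accurate rule is fitter w.h.p.

**Proof:** In both cases $\beta=O(\delta)$. Call a time $s$ late if $s\ge a\beta^{-2}$, where $a>0$ is arbitrary but fixed. For uniformly bounded processes, write $X\approx X'$ if $\mathbb E|X_s-X_s'|=o(\delta)$ uniformly at late times, for every $a$. Since $\lambda^{s/2}=o(\delta^2)$ at late times, initial values are negligible and $H$ preserves this relation. So does the delay $(JX)_s=X_{s-1}$.

At late times, Lemma 2 gives

$$
\|G_s\|_2+\|\Delta p_s\|_2+\|\Delta\epsilon_s\|_2=O(\delta),\qquad
\mathbb P(\epsilon_s^{(i)}<\epsilon_0)=O(\delta^2).\tag{15}
$$

It also gives $p_s^{(i)}\to\phi$ and $\epsilon_s^{(i)}\to\epsilon_\infty$ in mean square. Hence $f_s^{(i)}\to\kappa(\epsilon_\infty)$ in mean.

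A step is private with probability $\delta$, independently of the past, and it changes each variable by at most $\beta$. We may therefore substitute these limits into the private targets at a cost of $o(\delta)$. Put $Z_s=\sigma_s(r_s-\phi)$. Since $|r-\phi|-\epsilon_\infty=-m(r-\phi)$, the private target differences for $p,\epsilon,f$ become $Z_s,-mZ_s,0$.

The shared target difference for $p$ is zero, and that for $\epsilon$ is $-(1-I_s)y_s\Delta p_{s-1}$. The terms

$$
\big((1-I_s)y_s-(1-\delta)m\big)\Delta p_{s-1}
$$

are martingale differences. By (15), their image under $H$ has root mean square $o(\delta)$ at late times. Consequently,

$$
\Delta p\approx HZ,\qquad \Delta\epsilon\approx-m(HZ+HJHZ).
$$

For the shared fitness target, the mean value theorem gives

$$
|\Delta\kappa_s+g(\epsilon_\infty)\Delta\epsilon_s|
\le K|\Delta\epsilon_s|\max_i|\epsilon_s^{(i)}-\epsilon_\infty|+K\mathbf 1[\min_i\epsilon_s^{(i)}<\epsilon_0].
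$$

The right side has mean $o(\delta)$, by (15) and Cauchy–Schwarz. Also $\mathbb E[I_s|\Delta\epsilon_s|]\le4\delta(\mathbb EG_{s-1}+\beta)=o(\delta)$. Thus $\Delta f\approx-g(\epsilon_\infty)H\Delta\epsilon$. Expanding the operators gives

$$
\Delta f_t=m\,g(\epsilon_\infty)\,\beta\sum_{k=0}^{t-1}h_\beta(k)Z_{t-k}+o_P(\delta),\tag{16}
$$

where

$$
h_\beta(k)=\beta(k+1)\lambda^k+\beta^2\binom{k+1}{2}\lambda^{k-1}.
$$

The functions $h_\beta(\lfloor u/\beta\rfloor)$ converge to $h(u)$ and are bounded by $Ke^{-u/2}$.

In case (a), the characteristic function of the sum in (16) is

$$
\prod_{k<t}\big[1+\delta\,\mathbb E(e^{\mathrm i\vartheta zh_\beta(k)}-1)\big]
\longrightarrow\exp\Big(c\int_0^\infty\mathbb E(e^{\mathrm i\vartheta zh(u)}-1)\,du\Big),
$$

which is that of $Y_c$. The Lévy measure of $Y_c$ is infinite, because $z\ne0$ and $h>0$ on $(0,\infty)$. An infinitely divisible law with infinite Lévy measure has no atoms [13, Theorem 27.4], so $P_t$ converges as claimed.

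In case (b), $\beta\sum_kh_\beta(k)Z_{t-k}$ has mean $(2+o(1))\delta\,\mathbb Ez$ and variance $O(\beta\delta)=o(\delta^2)$. The claim follows from (14). ∎

#### 4) SUPERIORITY AMONG HIGH-QUALITY RULES

Distinct ternary conditions under uniform inputs have $\delta\ge1/2$, so the preceding limits do not cover them. We now keep the overlap fixed and let mistakes become rare.

Fix $v_i=\mu(C_i)/\mu(C_1\cup C_2)$ with $v_1>v_2$, so that rule 1 is more general. Let the probabilities of a shared mistake, a private mistake of rule 1, and a private mistake of rule 2 be $a_0q$, $a_1q$, and $a_2q$. The $a_j\ge0$ are fixed, with $a_0+a_i>0$ for $i=1,2$. Define

$$
q_i=1-\phi_i=(a_0+a_i)q/v_i,\qquad \tilde q_1=a_1q/v_1.
$$

Thus $\tilde q_1$ is the error rate of rule 1 with its shared mistakes left uncounted.

**Theorem 4:** Use absolute accuracy. Suppose that $\epsilon_0\le\beta/4$, $(q/\beta)\log(\beta/\epsilon_0)\to0$, and $t\ge q^{-2}$. Then ties have vanishing probability, and

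$$
P_t\longrightarrow\frac{q_2}{q_2+\tilde q_1}.\tag{17}
$$

**Proof:** The hypotheses imply $q/\beta\to0$. Fix one rule $i$ and count only its own updates. Let $A_i$ be the number of updates since its last mistake. This is a geometric waiting time of order $1/q$, truncated with vanishing probability. In particular, w.h.p. $A_i\ge1/(2\beta)$ and at least $v_it/2$ updates precede that mistake.

Compare the rule with the state $(1,0)$ fed only rewards $1$. The induction of Lemma 2(a) applies, with mistakes in place of private steps. It shows that $1-p$ and $\epsilon$ are $O_P(q)=o_P(\beta)$ just before the last mistake. Just after that mistake, w.h.p., $1-p\le2\beta$ and $\beta/2\le\epsilon\le2\beta$. By (4), the error $e_k$ after $k$ further updates satisfies

$$
\tfrac12\beta\lambda^k\le e_k\le2\beta(1+2\beta k)\lambda^k\qquad(0\le k\le A_i).
$$

If $f_-$ is the fitness just before the mistake, then

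$$
\lambda^{-A_i}(1-f_t^{(i)})=\lambda(1-f_-)+\beta\sum_{k=0}^{A_i}\lambda^{-k}(1-\kappa(e_k)).
$$

For $k\le1/(2\beta)$ we have $e_k\ge\beta/4\ge\epsilon_0$, so $\kappa(e_k)\le\alpha$. For all $k$ we have $1-\kappa(e_k)\le e_k/\epsilon_0$. Therefore, w.h.p.,

$$
\frac{1-\alpha}{2}\le\lambda^{-A_i}(1-f_t^{(i)})\le1+\frac{2\beta}{\epsilon_0}\,\beta(A_i+1)(1+2\beta A_i).
$$

The logarithms of both bounds are $o_P(\beta/q)$. Hence

$$
\frac{\log(1-f_t^{(i)})}{\log\lambda}=A_i+o_P(1/q).\tag{18}
$$

The left side is strictly increasing in $f_t^{(i)}$.

Now read the common sample stream backward. After multiplication by $q$, the waiting times for the three disjoint types of mistake converge to independent exponential variables $T_j$ with rates $a_j$. We set $T_j=\infty$ if $a_j=0$. By the law of large numbers for the update counts, jointly in law,

$$
qA_i\longrightarrow v_i\min(T_0,T_i)\qquad(i=1,2).
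$$

Since $v_1>v_2$, these limits differ almost surely, and that of rule 1 is larger exactly when $v_1T_1>v_2\min(T_0,T_2)$. The two sides of this inequality are independent exponential variables with rates $\tilde q_1/q$ and $q_2/q$. Together with (18), this proves (17). ∎

The general rule is updated more often and forgets each shared mistake first. In (17), shared mistakes count against the specific rule alone.

**Corollary 1:** Let inputs be uniform on $\{0,1\}^d$. Take three rules with the same action and conditions

$$
R=00\#\cdots\#,\qquad R'=0\#\#\cdots\#,\qquad R''=\#\#\#\cdots\#.
$$

Choose a Boolean target on which they misclassify $4$, $10$, and $25$ inputs, respectively. Use absolute accuracy and the setting (3) with $T=2^d$. As $d\to\infty$, after any number of samples that is at least $8^d$,

$$
\mathbb P(F_{R'}>F_R)\to\frac47,\qquad
\mathbb P(F_{R''}>F_{R'})\to\frac47,\qquad
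\mathbb P(F_R>F_{R''})\to\frac{21}{37}.
$$

**Proof:** In (3), $0\le n\beta\lambda^{n-1}\le\epsilon_0$. Hence $e_T/(1+e_T)\le\epsilon_0\le2/T$, so $\epsilon_0\sim2/T$. The inequalities $\lambda^n\le\epsilon_0\le n\lambda^{n-1}$ then give $\beta T\to\infty$ and $\beta\to0$. The parameter conditions of Theorem 4 therefore hold with $q=1/T$.

For each pair, w.h.p. at least $q^{-2}$ samples fall in the union of the conditions, and given their number they are independent and identically distributed. The three error rates are $16/T$, $20/T$, and $25/T$. By (17), the more general rule in the pairs $(R',R)$, $(R'',R')$, and $(R'',R)$ wins with limiting probability $16/(16+12)$, $20/(20+15)$, and $16/(16+21)$, respectively. ∎

All three limits in Corollary 1 exceed $1/2$. No real-valued measure of quality can therefore agree with the majority outcome of every fitness comparison.

### C. NUMERICAL EXPLANATION

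Let rule 2 have accuracy $0.99$, and let $\epsilon_0=0.01$. Obtain rule 1 by adding a small region of accuracy $0.98$. Rule 1 is strictly less accurate, but $\rho=0.96$.

| Regime | Fitness scheme | Limiting probability that the worse rule is fitter |
|---|---|---|
| $\delta/\beta\to0$ (Theorem 1) | relative or absolute | $0.98$ |
| $\delta/\beta\to1$ (Theorem 3(a)) | absolute | more than $0.75$ |
| $\delta/\beta\to\infty$ (Theorem 3(b)) | absolute | $0$ |

For the middle row, $z=0.01$ with probability $0.98$ and $z=-0.99$ otherwise. The following three independent events together imply $Y_1>0$.

1. A positive mark occurs in $[0.3,3.7]$, where $h\ge1/4$. This has probability $1-e^{-3.332}>0.96$.
2. No negative mark occurs in $[0,10]$. This has probability $e^{-0.2}>0.81$.
3. The values of $h$ at negative marks beyond $10$ sum to less than $0.0025$. That sum has mean $0.02\cdot72e^{-10}$, so Markov's inequality gives probability above $0.97$.

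The product of these bounds exceeds $0.75$.

## IV. DISCUSSION

Theorem 1 applies to small changes of interval conditions. Consider a rule on $[0,b]$ whose accuracy satisfies the hypotheses of that theorem. Suppose the input density is positive and the local accuracy $\eta(x)$ is continuous. After joint training, a slightly longer interval beats this rule with limiting probability $\eta(b)$, and a slightly shorter one with limiting probability $1-\eta(b)$. The comparison is neutral at the Bayes boundary $\eta(b)=1/2$. Accuracy, in contrast, starts to fall as soon as $\eta(b)$ drops below the accuracy of the rule. Between these two thresholds, fitness comparison favors generalizations that lose accuracy. This effect is separate from the more frequent reproduction of general rules described in [8].

Sugawara and Nakata [5] found that ordering low-quality rules requires many updates. Theorem 2 adds a limit that further updates cannot remove. If $2\phi-1$ is small compared with $\sqrt\delta$, the comparison is asymptotically a fair coin at every late time.

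Shared samples also permit stronger cycles than independent noise does. For independent random variables, some link of every cycle has winning probability at most $3/4$ [14]. Take instead $k+1$ nested rules in which both mass and error rate grow by a factor $\gamma>1$ at each step. By (17), each rule beats its predecessor with limiting probability $1/(1+\gamma-\gamma^{-1})$. The first beats the last with limiting probability $1-1/(1+\gamma^k-\gamma^{-k})$. Choosing $\gamma$ close to one and then $k$ large brings every link arbitrarily close to certainty.

These results concern the order of fitness values. The margins in Theorems 1, 2, and 4 can be exponentially small, so they matter to exact rank-based selection but may be invisible to proportionate selection or to comparisons with a tolerance. The reversal in Theorem 3(a) has a margin of order $\beta$. We have not derived convergence rates or analyzed a complete GA run.

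## V. CONCLUSION

We determined the probability that one of two overlapping XCS rules is fitter in four asymptotic regimes. Sufficiently similar inaccurate rules that are better than chance are ranked by net coverage, even under fitness sharing. With absolute accuracy, ranking by accuracy returns when the distance between the rules becomes large compared with the learning rate. For nearly perfect rules in that model, the comparison can be cyclic. The eventual ordering proved in [5] for expected rewards therefore does not extend to sampled rewards, even as a statement about the majority of comparisons.

Two questions remain open. One is how fitness sharing changes the transition law of Theorem 3. The other is how strongly these pairwise preferences shape an evolving population.

## REFERENCES

[1] S. W. Wilson, "Classifier fitness based on accuracy," *Evol. Comput.*, vol. 3, no. 2, pp. 149–175, 1995.

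[2] M. V. Butz and S. W. Wilson, "An algorithmic description of XCS," *Soft Comput.*, vol. 6, nos. 3–4, pp. 144–153, 2002.

[3] D. Pätzel, A. Stein, and J. Hähner, "A survey of formal theoretical advances regarding XCS," in *Proc. GECCO Companion*, 2019, pp. 1295–1302.

[4] M. Nakata and W. N. Browne, "Learning optimality theory for accuracy-based learning classifier systems," *IEEE Trans. Evol. Comput.*, vol. 25, no. 1, pp. 61–74, 2021.

[5] R. Sugawara and M. Nakata, "Theoretical analysis of accuracy-based fitness on learning classifier systems," *IEEE Access*, vol. 10, 2022.

[6] M. V. Butz, K. Sastry, and D. E. Goldberg, "Strong, stable, and reliable fitness pressure in XCS due to tournament selection," *Genet. Program. Evolvable Mach.*, vol. 6, no. 1, pp. 53–77, 2005.

[7] A. Orriols-Puig, K. Sastry, P. L. Lanzi, D. E. Goldberg, and E. Bernadó-Mansilla, "Modeling selection pressure in XCS for proportionate and tournament selection," in *Proc. GECCO*, 2007, pp. 1846–1853.

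[8] M. V. Butz, T. Kovacs, P. L. Lanzi, and S. W. Wilson, "Toward a theory of generalization and learning in XCS," *IEEE Trans. Evol. Comput.*, vol. 8, no. 1, pp. 28–46, 2004.

[9] T. Kovacs, "Towards a theory of strong overgeneral classifiers," in *Foundations of Genetic Algorithms 6*, 2001, pp. 165–184.

[10] J. Fürnkranz and P. A. Flach, "ROC 'n' rule learning—Towards a better understanding of covering algorithms," *Mach. Learn.*, vol. 58, no. 1, pp. 39–77, 2005.

[11] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989, pp. 148–188.

[12] D. Kleinbock, E. Lindenstrauss, and B. Weiss, "On fractal measures and Diophantine approximation," *Selecta Math.*, vol. 10, pp. 479–523, 2004.

[13] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press, 1999.

[14] Z. Usiskin, "Max-min probabilities in the voting paradox," *Ann. Math. Statist.*, vol. 35, no. 2, pp. 857–862, 1964.
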